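# Randomized Block Algorithms for a Class of Quaternion Matrix Equations over Generalized $(P,Q)$-Reflexive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the quaternion matrix equation $\sum_{l=1}^u A_lXB_l+\sum_{s=1}^v C_sX^TD_s=F$ has a generalized $(P,Q)$-reflexive solution, the iteration of Li and Wang finds one in $O(n^2)$ steps of exact arithmetic, where $n$ bounds all dimensions. For a fixed number of terms, and with the best known matrix multiplication, this costs $n^{4.25+o(1)}$ operations. In the same setting we give a randomized algorithm that takes $O(n^{0.325})$ block steps and $O(n^{4.094})$ operations in expectation. It needs no assumption on consistency, rank or conditioning, and it returns the exact reflexive least squares solution nearest to a given reflexive matrix. We also treat finite precision. For $w$-bit rational data with a common denominator and a given bound $\kappa$ on the condition number, a second algorithm reaches relative accuracy $\eta$ in $O(n^{4.129}(w+\log(n\kappa/\eta))^{1+\varepsilon})$ expected bit operations, for any fixed $\varepsilon>0$. Both gains are asymptotic and rely on fast rectangular matrix multiplication.

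## 1. Introduction and Notations

Linear matrix equations of the form

$$\sum_{l=1}^u A_lXB_l+\sum_{s=1}^v C_sX^TD_s=F\tag{1}$$

are usually solved by iteration once they have more than two terms; see the survey [1]. Wang et al. [2] treated $AXB+CX^TD=E$. Xie et al. [3] gave a gradient method for (1), and Li et al. [4] computed its minimum norm least squares solution. More recently, Voet [5] constructed preconditioners of low Kronecker rank, and Palitta et al. [6] developed a subspace conjugate gradient method with low-rank iterates.

Let $P=P^H=P^{-1}$ and $Q=Q^H=Q^{-1}$. A matrix $X$ is *generalized $(P,Q)$-reflexive*, or simply *reflexive*, if $PXQ=X$. Li and Wang [7, Theorems 11 and 16] studied (1) over the quaternions $\mathbb H$, with $F$ of size $p\times q$. Assuming consistency and exact arithmetic, they proved that a conjugate gradient iteration finds a reflexive solution within $4pq$ steps. A suitable starting matrix gives the solution of least norm.

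Fix $u$ and $v$, let $n$ bound all dimensions, and let $\omega$ be the exponent of matrix multiplication. The iteration of [7] then costs $n^{2+\omega+o(1)}$ operations, and elimination on the vectorized system costs $n^{2\omega+o(1)}$. The recent bound $\omega\le 9/4$ [8] makes these exponents $4.25$ and $4.5$. We know of no general bound below $2+\omega$, even for real equations with three terms.

In finite precision, Kelner [9] showed that polynomially conditioned sparse systems can be solved with a bit complexity that matches the operation count of conjugate gradients up to logarithmic factors. The counterpart for (1) again has exponent $2+\omega$. It is the case of block size one in Section 5, and we claim no novelty for that case.

We lower the exponent in both models, for the following problems. Neither assumes consistency.

**Problem 1.** Given $A_l,C_s\in\mathbb H^{p\times n}$, $B_l,D_s\in\mathbb H^{n\times q}$, $F\in\mathbb H^{p\times q}$, and $P,Q\in\mathbb H^{n\times n}$ as above, find a reflexive $X$ that minimizes the norm of the residual of (1), and decide whether the minimum is zero.

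**Problem 2.** Given also a reflexive $X_0$, find the minimizer $\widehat X$ of Problem 1 that is nearest to $X_0$.

For fixed $u$ and $v$ we obtain the following exponents of $n$. The algorithms are randomized. Their output is always correct, and their cost is bounded in expectation.

| Model | Benchmark | This paper |
|---|---|---|
| Exact arithmetic, arbitrary data | $4.25$ | $4.094$ (Theorems 10 and 11) |
| Bit operations, rational data, given condition bound | $4.25$ | $4.129$ (Theorem 19) |

The numerical values use the rectangular multiplication bounds of [10, 11]. Independently of those preprints, both of our exponents are smaller than $2+\omega$ whenever $\omega>2$ (Remark 20).

The saving arises because applying the operator of (1) to many matrices at once takes only a few rectangular products. In exact arithmetic we combine this fact with the block Krylov and block Hankel approach of Coppersmith [12] and Eberly et al. [13]. In finite precision we introduce a block form of Dixon's lifting [14], which needs a fast lattice reduction that we also supply. Lattice reduction has been used for rational reconstruction of single vectors by Bright and Storjohann [15].

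Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_\infty$ the maximum row sum. We write $\operatorname{im}G$ for the column space and $G^\dagger$ for the Moore–Penrose inverse. The notation $O^*(T)$ means $O(T^{1+\varepsilon})$ for every fixed $\varepsilon>0$.

We assume $p,q\le n$. This can be arranged by enlarging $X$, padding the coefficients and $X_0$ with zeros, and padding $P$ and $Q$ with identity blocks. Put $N=4n^2$.

## 2. Preliminaries

We identify $\mathbb H^{n\times n}$ with $\mathbb R^N$ by listing real coordinates. The standard inner product then equals $\operatorname{Re}\operatorname{tr}(Y^HX)$.

Let $\mathcal A(X)$ be the left side of (1). The map $\Pi(X)=(X+PXQ)/2$ is the orthogonal projector onto the reflexive matrices. Put $L=\mathcal A\Pi$. As in [7], its adjoint is

$$L^*(Y)=\Pi\Big(\sum_{l}A_l^HYB_l^H+\sum_s(C_s^HYD_s^H)^T\Big).\tag{2}$$

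For a reflexive $X_0$, define

$$G=L^*L,\qquad g=L^*(F-\mathcal A(X_0)),\qquad r=\operatorname{rank}G\le 4pq.\tag{3}$$

Thus $G$ is a real positive semidefinite matrix of order $N$, and $g\in\operatorname{im}G$. We never form $G$.

**Lemma 3.** *If $Gx=g$, then $X_0+\Pi x$ is a minimizer in Problem 1. Moreover, $\widehat X=X_0+G^\dagger g$.*

*Proof.* By the normal equations, the minimizers are the matrices $X_0+x$ with $\Pi x=x$ and $Gx=g$. The first claim follows from $G\Pi=G$. The least norm solution of $Gx=g$ is $G^\dagger g$, and it lies in $\operatorname{im}G\subseteq\operatorname{im}\Pi$. ∎

Let $\omega(x,y,z)$ be the exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix. It is symmetric, homogeneous, and the same over all fields of characteristic zero. Put

$$\delta(k)=\omega(1,1,k)-k-1\qquad(k\ge1).$$

**Lemma 4.** *(i) (See [16].) The function $\delta$ is nonnegative and convex, and $\delta(k)\to0$ as $k\to\infty$.*

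*(ii) (See [10, Theorem 1.1] and [11, Theorem 1.2].) If $x\ge y\ge z>0$ and $z(x+y)>xy$, then*

$$\omega(x,y,z)\le\frac{(xy+yz+zx)^2}{4xyz}.$$

*In particular, $\delta(k)\le 1/(4k)$ and $\omega\le9/4$.*

Clearing denominators in a recursive bilinear algorithm lengthens integers by only $O(\log n)$ bits. Hence such a product with $\nu$-bit integer entries costs $O^*(n^{\omega(x,y,z)}\nu)$ bit operations.

**Lemma 5.** *If $u+v=O(n^\tau)$ and $b=O(n^\sigma)$, then $G$ can be applied to $b$ vectors in $O^*(n^{\omega(1+\sigma,1+\tau,1)})$ operations. For fixed $u,v$ this is $O^*(n^{2+\sigma+\delta(1+\sigma)})$.*

*Proof.* Given $X_1,\dots,X_b$, the matrices $A_lX_j$ are the blocks of

$$\begin{bmatrix}A_1\\ \vdots\\ A_u\end{bmatrix}\begin{bmatrix}X_1&\cdots&X_b\end{bmatrix}.$$

Rearrange them so that $A_lX_j$ is in block position $(j,l)$, and multiply on the right by the block column of the $B_l$. This gives all the sums $\sum_lA_lX_jB_l$. Each of these two quaternion products consists of 16 real products of the required shape. The transposed terms, the projector $\Pi$, and the adjoint (2) are handled in the same way. ∎

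**Lemma 6** (see [17]). *Let $H_0,\dots,H_{2m-2}\in\mathbb R^{b\times b}$. Given a consistent system with the possibly singular matrix $(H_{i+j})_{0\le i,j<m}$, a randomized algorithm finds a solution with probability at least $3/4$ in $O^*(b^\omega m)$ operations.*

The result in [17] is stated for Toeplitz-like systems of order $M$ with a displacement generator of length $\alpha$, at cost $O^*(\alpha^{\omega-1}M)$. To apply it, permute rows and columns so that our matrix becomes a $b\times b$ array of Toeplitz blocks. Its displacement then vanishes outside $b$ rows and $b$ columns, which gives a generator of length at most $2b$.

## 3. A Block Iterative Algorithm for Solving Problem 1

Let $1\le b,m\le N$, and let $E=(1/(i+j))\in\mathbb R^{N\times b}$. Since $E$ is a Cauchy matrix, any $b$ or fewer of its rows are independent. Since it is also a Hankel matrix, a product $E^Tz$ costs $O^*(N)$ operations.

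**Algorithm 7.**

(1) Choose diagonal matrices $\Delta,\Omega$ of order $N$ with independent diagonal entries uniform in $\{1,\dots,4N^2\}$. Set $K_0=\Omega E$.

(2) For $j=0,\dots,2m-2$, perform a *block step*: compute $GK_j$, and then

$$H_j=E^T\Omega\,(GK_j),\qquad K_{j+1}=\Delta\,(GK_j).$$

(3) Use Lemma 6 to solve

$$\sum_{j=0}^{m-1}H_{i+j}y_j=K_i^Tg\qquad(0\le i<m).\tag{4}$$

(4) Set $x=\sum_{j<m}K_jy_j$. If $Gx=g$, return $X_0+\Pi x$. Otherwise, or if Step (3) failed, go to Step (1).

Write $K=[K_0,\dots,K_{m-1}]$. The next lemma adapts the block projections of [13] to semidefinite matrices of unknown rank.

**Lemma 8.** *Let $J$ be an index set such that $|J|\le mb$ and $G_{JJ}$ is nonsingular. There are real diagonal matrices $\Delta,\Omega$, vanishing outside $J$, for which $\operatorname{im}K$ is the coordinate subspace $\mathbb R^J$.*

*Proof.* Let $I_J$ be the coordinate projector onto $\mathbb R^J$. We use induction on $m$. For $m=1$, take $\Delta=\Omega=I_J$.

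For $m>1$, partition $J$ into $J'$ and $J''$ with $|J'|\le(m-1)b$ and $|J''|\le b$. The matrix $G_{JJ}$ is positive definite, and hence so is $G_{J'J'}$. Choose $\Delta,\Omega'$ for $J'$ and $m-1$ by induction. After a small perturbation, all diagonal entries of $\Delta$ on $J'$ are nonzero. Then $\Delta G$ maps $\mathbb R^N$ into $\mathbb R^{J'}$ and is bijective on $\mathbb R^{J'}$.

Put $\Omega=\Omega'+tI_{J''}$. The columns of $K_1,\dots,K_{m-1}$ lie in $\mathbb R^{J'}$. They span it for $t=0$, and therefore also for small $t\ne0$. The columns of $K_0$ lie in $\mathbb R^J$, and for $t\neq0$ its rows indexed by $J''$ are independent. Hence $\operatorname{im}K=\mathbb R^J$. ∎

**Lemma 9.** *If $mb\ge r$, each pass through Algorithm 7 succeeds with probability at least $1/2$.*

*Proof.* The symmetric matrix $G$ has a nonsingular principal submatrix of order $r$. By Lemma 8, some $r\times r$ minor of $GK$ is therefore a nonzero polynomial in the entries of $\Delta$ and $\Omega$. Its degree is at most $rm\le N^2$. By the Schwartz–Zippel lemma, $\operatorname{im}(GK)=\operatorname{im}G$ with probability at least $3/4$.

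In that event, choose $y^*$ with $GKy^*=g$. Since

$$K_i^TGK_j=K_0^T(G\Delta)^iG(\Delta G)^jK_0=H_{i+j},$$

system (4) reads $K^TGK(y-y^*)=0$. It is consistent, so Step (3) solves it with probability at least $3/4$. As $G$ is positive semidefinite, every solution satisfies $GK(y-y^*)=0$. Thus $Gx=g$. ∎

**Theorem 10.** *For arbitrary data and $m\ge r/b$, Algorithm 7 solves Problem 1 in exact arithmetic after at most $4m$ block steps in expectation.*

*Let $u+v=O(n^\tau)$, $0\le\sigma\le2$, $b=\lceil n^\sigma\rceil$, and $m=\lceil4pq/b\rceil$. Then the expected number of real operations is*

$$O^*\big(n^{2-\sigma+\omega(1+\sigma,1+\tau,1)}+n^{2+\sigma(\omega-1)}\big).\tag{5}$$

*In particular, for fixed $u,v$, an expected $O(n^{0.325})$ block steps and $O(n^{4.094})$ operations suffice.*

*Proof.* The output is a minimizer by Lemma 3, and substituting it into (1) decides consistency. By Lemma 9, the expected number of passes is at most two.

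With the stated parameters, a pass has $O(n^{2-\sigma})$ block steps. In each of them, the bound of Lemma 5 dominates the $O^*(bN)$ operations spent on $E^T$, $\Omega$, and $\Delta$. Solving (4) costs $O^*(b^\omega m)$. Forming its right side and forming $x$ cost $O(N^2)$. This proves (5).

For $\tau=0$ and $\sigma=1.675$, Lemma 4 bounds the two exponents by $4+1/10.7<4.0935$ and $2+\frac54\sigma=4.09375$. ∎

## 4. The Solution of Problem 2

The vector $x$ found by Algorithm 7 may have a component in $\ker G$. Squaring $G$ lets us remove it.

**Theorem 11.** *For arbitrary data, Problem 2 can be solved in exact arithmetic within the expected cost (5). For fixed $u,v$, an expected $O(n^{4.094})$ operations suffice.*

*Proof.* Lemmas 8 and 9 use only that $G$ is positive semidefinite of rank $r$ and that $g\in\operatorname{im}G$. These properties also hold for $G^2$. Running Algorithm 7 with $G^2$ therefore produces $x$ with $G^2x=g$, at the same order of cost. The vector $Gx$ lies in $\operatorname{im}G$ and is mapped to $g$ by $G$, so it equals $G^\dagger g$. By Lemma 3, $\widehat X=X_0+Gx$. ∎

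## 5. Solving Problems 1 and 2 in Finite Precision

The numbers in Algorithm 7 can become very long, so Theorem 11 does not give a comparable bit complexity. We therefore replace the Krylov sequence by lifting with short integers, and the Hankel solver by lattice reduction.

### 5.1. A Coarse Lattice Reduction

Let $\lambda_h$ denote the $h$th successive minimum of a lattice. We need many independent short vectors, but can accept a large approximation factor.

The method below uses the alternating rounds of parallel LLL reduction [18]. It works recursively on projected blocks, as in [19, 20], and orders its steps by a recursive space-time subdivision of the kind used for stencil computations [21].

Write a positive definite matrix as $\Gamma=T^T\Sigma T$, with $T$ unit upper triangular and $\Sigma$ diagonal. The diagonal entries of $\Sigma$ are the *pivots*. We call $\Gamma$ *size reduced* if all $|T_{ij}|\le1$.

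For an interval $J$ of indices, define the Schur complement $\Gamma|J$ by

$$z^T(\Gamma|J)z=\min_y\ (y,z,0)^T\,\Gamma\,(y,z,0),$$

where the real vector $y$ occupies the indices before $J$. The following facts are standard.

- The pivots of $\Gamma|J$ are those of $\Gamma$ on $J$, and $(\Gamma|J)|J'=\Gamma|J'$ for $J'\subseteq J$.
- A unimodular congruence acting only on $J$ changes $\Gamma|J$ by the same congruence and leaves the other pivots fixed.
- A unit upper triangular congruence changes no pivot.

Write $\Gamma'\approx_\theta\Gamma$ if $2^{-\theta}\Gamma\preceq\Gamma'\preceq2^\theta\Gamma$. This relation is preserved by congruences and by the operation $|J$. In particular, it holds between corresponding pivots.

**Lemma 12.** *Let $\Gamma$ be positive definite of order $k\le\nu$, with dyadic entries of $O(\nu)$ bits and $\|\Gamma^{\pm1}\|_2\le2^{O(\nu)}$. For any fixed $c$, one can compute the following in $O^*(k^\omega\nu)$ bit operations: the factors $T$ and $\Sigma$ to within $2^{-c\nu}$, and an integer unit upper triangular $W$ such that $W^T\Gamma W$ is size reduced.*

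*Proof.* The first part is the logarithmic stability argument of [22]. Each column of $T^{-1}$ is obtained by solving a system with a leading principal submatrix of $\Gamma$. Also $\Sigma=T^{-T}\Gamma T^{-1}$ and $T=\Sigma^{-1}T^{-T}\Gamma$. Hence $T^{\pm1}$ and $\Sigma^{\pm1}$ have norms $2^{O(\nu)}$, and they are $2^{O(\nu)}$-Lipschitz within distance $1/(2\|\Gamma^{-1}\|_2)$ of $\Gamma$.

Compute these four matrices by halving. First factor $\Gamma_{11}$ and form $T_{12}=\Sigma_1^{-1}T_1^{-T}\Gamma_{12}$. Then factor $\Gamma_{22}-T_{12}^T\Sigma_1T_{12}$ and form the block $-T_1^{-1}T_{12}T_2^{-1}$ of $T^{-1}$.

If results are rounded to multiples of $2^{-\nu'}$, the worst error $\epsilon_h$ for orders at most $2^h$ satisfies

$$\epsilon_h\le2^{O(\nu)}(\epsilon_{h-1}+2^{-\nu'}).$$

So a suitable $\nu'=O(\nu\log 2k)$ gives the required accuracy and keeps all perturbations within the above distance. The cost is that of $O(1)$ matrix products at each node of the recursion.

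Let $\widetilde T$ be the computed unit triangular factor. For $i<j$, working upward through the rows, let $-W_{ij}$ be an integer nearest to $\sum_{h>i}\widetilde T_{ih}W_{hj}$. The off-diagonal entries of $\widetilde TW$ are then at most $1/2$ in modulus. Thus $\|W\|_2\le k\|\widetilde T^{-1}\|_2\le2^{O(\nu)}$, and the entries of $TW$ are at most $1$ in modulus if $c$ was taken large enough.

This back substitution is exact. It too is done by halving: compute the lower rows, add their contribution to the upper rows by one matrix product, and then compute the upper rows. ∎

Now let a lattice of dimension $d\ge2$ be given by an integer basis. Assume that its Gram matrix is size reduced and has pivots in $[1,2^\nu]$, where $\nu\ge d$. Let $k_0$ be the power of two in $[2d,4d)$, and put

$$\theta=\frac1{10\log_2k_0},\qquad J(k,c)=[c-k+1,\,c+k]\cap[1,d].$$

**Algorithm 13.** The procedure $\mathrm{Reduce}(k,c)$ receives a positive definite matrix $\widetilde\Gamma$ indexed by $J(k,c)$. It returns the product of the unimodular transformations it applies. Calls with $|J(k,c)|<2$ are skipped.

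(1) If $k=1$ (a *leaf at position $c$*), apply Gauss reduction to the binary form $\widetilde\Gamma$ when its first pivot exceeds four times its second. Otherwise do nothing.

(2) If $k>1$, do the following for $c'=c,\ c+k/2,\ c-k/2,\ c$, in this order.

- Compute a dyadic matrix $\Gamma'\approx_\theta\widetilde\Gamma|J(k/2,c')$.
- Call $\mathrm{Reduce}(k/2,c')$ on $\Gamma'$.
- Apply the returned transformation exactly to $\widetilde\Gamma$, and size reduce the result.

The main program calls $\mathrm{Reduce}(k_0,0)$ on the exact current Gram matrix $4d$ times, updating the basis each time.

For the analysis, imagine that every transformation is applied to the lattice basis as soon as it is found. Let $\Gamma$ be the exact Gram matrix of this basis, and let $\ell_1,\dots,\ell_d$ be the binary logarithms of its pivots. Only leaves change these numbers.

**Lemma 14.** *A leaf at position $i$ replaces $(\ell_i,\ell_{i+1})=(x,y)$ by a pair $(x',y')$ with*

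$$x'+y'=x+y,\qquad \min(x,y)\le x'\le x,\qquad x'-y'\le3.\tag{6}$$

*Algorithm 13 runs in $O^*(d^{\omega+1}\nu)$ bit operations.*

*Proof.* By induction, a call at depth $h$ holds a matrix $\widetilde\Gamma\approx_{h\theta}\Gamma|J$ whenever it has control. Note that $h\theta\le0.1$.

If a leaf does nothing, then $x-y\le2.2$ and (6) holds. Otherwise $x-y>1.8$. The first coefficient of a Gauss reduced form is at most $\sqrt{(4/3)\det\widetilde\Gamma}$, so

$$x'\le\frac{x+y}2+0.2+\frac12\log_2\frac43<\frac{x+y}2+\frac12<x.$$

The determinant is preserved, and the value of a form at a nonzero integer vector is at least its smallest pivot. This proves (6). In particular, all $\ell_i$ remain in $[0,\nu]$.

We next bound the lengths of the numbers. Every $\widetilde\Gamma$ has pivots in $[1/2,2^{\nu+1}]$. When it is size reduced, we have $\|T\|_2\le d$ and $\|T^{-1}\|_2\le2^{d-1}$, so its eigenvalues lie in $[2^{-3\nu},2^{3\nu}]$. The operation $|J$ preserves eigenvalue bounds, and the approximations along a branch of the recursion widen them by a factor of at most $2^{0.1}$.

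Hence every call starts and ends with eigenvalues in $[2^{-4\nu},2^{4\nu}]$, and the transformation $W$ it returns satisfies $\|W^{\pm1}\|_2\le2^{4\nu}$. Lemma 12 therefore applies to all intermediate matrices. It also provides $\Gamma'$ with $O(\nu)$ bits per entry, because $\widetilde\Gamma|J=T_{JJ}^T\Sigma_{JJ}T_{JJ}$.

A leaf costs $O^*(\nu)$ by Schönhage's reduction of binary forms [23]. The cost of a call thus satisfies

$$\mathrm{cost}(k)\le4\,\mathrm{cost}(k/2)+O^*(k^\omega\nu).$$

Since $\omega\ge2$, each of the $4d$ main calls costs $O^*(d^\omega\nu)$. ∎

**Lemma 15.** *For every $h\le d$, the first $h$ vectors of the final basis have norm at most $2^{2d+\nu/8}\lambda_h$.*

*Proof.* Index the leaves of one main call by pairs $(a,a')$ with $0\le a,a'<k_0$. The leaf $(a,a')$ has position $a-a'$, and it is omitted unless this lies in $[1,d-1]$. The four subcalls correspond to the four quadrants of the index square, and the order of execution extends the coordinatewise order on pairs.

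Two leaves that share an index have positions differing by at most one, so their pairs are comparable. We may therefore replay the replacements (6) in *rounds*, in increasing order of $t=a+a'$. Each leaf finds the same pair $(x,y)$ as before, and the final numbers $\ell_i$ are unchanged.

For $d\le t\le3d-1$, round $t$ contains every position in $[1,d-1]$ with the parity of $t$. The whole run therefore contains $4d^2$ disjoint pairs of consecutive rounds of this kind.

The potential $\Phi=\sum_i(d-i)\ell_i$ lies in $[0,d^2\nu/2]$, and a leaf lowers it by $x-x'\ge0$. So one of these pairs of rounds lowers $\Phi$ by at most $\nu/8$.

Consider the moment between its two rounds. At the positions of the first round, $\ell_i-\ell_{i+1}\le3$. At those of the second, (6) gives $\ell_i-\ell_{i+1}\le3+2(x-x')$. Summing, we obtain for every $h$

$$\max_{i\le h}\ell_i-\min_{j\ge h}\ell_j\le3d+\nu/4.\tag{7}$$

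By (6), the maximum in (7) never increases and the minimum never decreases. Thus (7) also holds at the end.

Among any $h$ independent lattice vectors, one involves a basis vector of index at least $h$. Hence $\min_{j\ge h}2^{\ell_j}\le\lambda_h^2$. The final Gram matrix is size reduced, so its first $h$ diagonal entries are at most $d\,2^{3d+\nu/4}\lambda_h^2$. The claim follows from $d\le2^d$. ∎

### 5.2. Block Lifting

Suppose that the real coordinates of all the data, including $P$, $Q$, and $X_0$, are rationals with a common denominator $c_0$. Suppose also that $c_0$ and the numerators have at most $w$ bits. Let $\kappa\ge1$ be a given upper bound for the ratio of the largest to the smallest nonzero singular value of $L$. For $0<\eta<1$, put

$$\bar w=w+\log_2(n\kappa/\eta).$$

Multiply $L$ and $F-\mathcal A(X_0)$ by $2c_0^4$. This makes $G$ and $g$ integral and leaves $G^\dagger g$ unchanged. For fixed $u,v$, entrywise bounds let us choose a power of two $\beta$ with $\log\beta=O(\bar w)$ and

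$$\beta\ge\max\{16,\ N,\ \kappa^2/\eta,\ 1+\|G\|_\infty,\ \|g\|_\infty\}.$$

We shall solve exactly the regularized system with matrix $S=I+\beta G$. It satisfies

$$S\equiv I\pmod\beta,\qquad\|S^{-1}\|_2\le1,\qquad\|S\|_\infty\le\beta^2,\qquad\det S\le\beta^{2N}.\tag{8}$$

For a block size $b\le n$, put

$$m=\lceil N/b\rceil,\qquad R=\beta^{2m+1},\qquad t=20(2m+1),\qquad\Theta=\beta^t=R^{20}.$$

**Algorithm 16.**

(1) Choose $V\in\mathbb Z^{N\times b}$ with independent entries uniform in $\{1,\dots,\beta^2R\}$. Carry out Steps (2)–(4) for $U=V$ and for $U=V+ge_1^T$.

(2) Write $U\equiv\sum_{j<t}\beta^jU_j\pmod\Theta$ with digits in $[0,\beta)$. Set $M_0=0$, and for $j=0,\dots,t-1$ compute

$$Z_j=(U_j+M_j)\bmod\beta,\qquad M_{j+1}=\frac{U_j+M_j-Z_j}{\beta}-GZ_j.$$

Set $Z=\sum_j\beta^jZ_j$ and $H=U^TZ\bmod\Theta$.

(3) Apply Algorithm 13 to the lattice

$$\Lambda=\{(a,y)\in\mathbb Z^{2b}:a\equiv Hy\pmod\Theta\},$$

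with basis the columns of $\begin{bmatrix}\Theta I&H\\0&I\end{bmatrix}$. Keep the first $b$ output vectors $(a_i,y_i)$.

(4) Reconstruct each entry of $Zy_i$ modulo $\Theta$ as a fraction with numerator at most $R^{15}$ in modulus and odd denominator below $R$. Let $\gamma_i$ be the least common denominator of the resulting vector $z_i$. Form the matrices $W$ and $Y$ with columns $\gamma_iz_i$ and $\gamma_iy_i$, and compute $WY^{-1}e_1$.

(5) Let $x$ be the second result minus the first. If $Sx=g$, return $\widetilde X=X_0+\beta x$. Otherwise go to Step (1).

A pass is also abandoned if some $(a_i,y_i)$ is longer than $R^{12}$, a reconstruction fails, some $\gamma_i$ reaches $R$, or $Y$ is singular.

In Step (2) we have $SZ_j=U_j+M_j-\beta M_{j+1}$. Summing with weights $\beta^j$ gives

$$SZ\equiv U\pmod\Theta.\tag{9}$$

By induction, the entries of each $M_j$ are at most $2\beta^2$ in modulus.

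Call $\xi\in S^{-1}\mathbb Z^N$ *close* if every entry of $U^T\xi$ is within $1/(2R)$ of an integer. Call $U$ *good* if every close $\xi$ has order less than $R$ in the group $S^{-1}\mathbb Z^N/\mathbb Z^N$. If $\xi$ has order $\gamma<R$, the entries of $U^T\xi$ are multiples of $1/\gamma$. So for good $U$,

$$\xi\text{ close}\ \Longrightarrow\ U^T\xi\in\mathbb Z^b.\tag{10}$$

**Lemma 17.** *Each of the two matrices $U$ in Step (1) is good with probability at least $3/4$.*

*Proof.* Fix $\xi$ of order at least $R$, and let $0<|j|<R$. If $z$ is an integer vector nearest to $j\xi$, then $S(j\xi-z)$ is a nonzero integer vector. By (8), some coordinate of $j\xi$ is at distance at least $\beta^{-2}$ from $\mathbb Z$.

A column $\zeta$ of $U$ has independent coordinates, each uniform on $\beta^2R$ consecutive integers. Summing the geometric series in the coordinate just found gives

$$\big|\mathbb E\,e^{2\pi\mathrm i\,j\zeta^T\xi}\big|\le\frac1{2R}.$$

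Consider the Fejér kernel

$$\varphi(x)=\Big|\frac1R\sum_{j=0}^{R-1}e^{2\pi\mathrm i\,jx}\Big|^2.$$

Its Fourier coefficients are nonnegative, are supported on $|j|<R$, and sum to one. The constant coefficient is $1/R$. Hence $\mathbb E\,\varphi(\zeta^T\xi)\le3/(2R)$.

Also $\varphi\ge4/\pi^2$ within distance $1/(2R)$ of $\mathbb Z$. So $\zeta^T\xi$ is that near to an integer with probability at most $3\pi^2/(8R)<4/R$.

The $b$ columns are independent, and the group has $\det S$ elements. The probability that $U$ is not good is therefore at most

$$\beta^{2N}(4/R)^b\le(4/\beta)^b\le1/4.\qquad∎$$

**Lemma 18.** *If $U$ is good, Steps (2)–(4) succeed and return $S^{-1}Ue_1$.*

*Proof.* We use $m\ge4b$ and $\|U\|_2\le2\beta^3R\le R^2$.

*Existence of short vectors.* The lattice

$$\Lambda_0=\{y\in\mathbb Z^b:S^{-1}Uy\in\mathbb Z^N\}$$

is dual to $\Lambda_0^*=\mathbb Z^b+U^TS^{-1}\mathbb Z^N$. By (10), a vector of $\Lambda_0^*$ of norm at most $1/(2R)$ is integral, and hence zero. Banaszczyk's transference theorem [24] states that $\lambda_1(\Lambda_0^*)\lambda_b(\Lambda_0)\le b$. Thus $\lambda_b(\Lambda_0)\le2bR$.

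The matrix $S$ is invertible modulo $\Theta$. For $y\in\Lambda_0$, relation (9) therefore gives $S^{-1}Uy\equiv Zy\pmod\Theta$, so $(U^TS^{-1}Uy,\,y)\in\Lambda$. It follows that

$$\lambda_b(\Lambda)\le(1+R^4)\,2bR\le R^6.$$

The Gram matrix in Step (3) is size reduced, with pivots $\Theta^2$ and $1$. Lemma 15, with $d=2b$ and $2^\nu=\Theta^2$, gives

$$\|(a_i,y_i)\|\le16^b\,\Theta^{1/4}R^6\le R^{12}.$$

*Exactness of short vectors.* Let $(a,y)$ be one of these vectors, and put $\xi=(Zy-S^{-1}Uy)/\Theta$. By (9), $\xi\in S^{-1}\mathbb Z^N$. Moreover,

$$U^T\xi=\frac{U^TZy-a}{\Theta}+\frac{a-U^TS^{-1}Uy}{\Theta}.$$

The first term is integral. The second has norm at most $(1+R^4)R^{-8}<1/(2R)$. So $\xi$ is close, and (10) forces

$$a=U^TS^{-1}Uy.\tag{11}$$

The vectors $(a_i,y_i)$ are independent, so by (11) the $y_i$ are independent. Thus $Y$ is nonsingular.

*Reconstruction.* The order $\gamma<R$ of $\xi$ divides $\det S$, which is odd. The vector

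$$\gamma S^{-1}Uy=\gamma Zy-\Theta\gamma\xi$$

is integral, is congruent to $\gamma Zy$ modulo $\Theta$, and has norm at most $R^{15}$. Fractions within the bounds of Step (4) are determined by their residues, because $2R^{16}<\Theta$. Hence $z_i=S^{-1}Uy_i$ and $\gamma_i<R$. Therefore $W=S^{-1}UY$, as required. ∎

**Theorem 19.** *Fix $u,v$, and assume rational data and a condition bound $\kappa$ as above. Algorithm 16 returns an exactly reflexive rational matrix $\widetilde X$ with*

$$\|\widetilde X-\widehat X\|\le\eta\,\|\widehat X-X_0\|.$$

*For $b=\lceil n^\sigma\rceil$ with $0<\sigma\le1$, it takes $O^*(n^\rho\bar w)$ bit operations in expectation, where*

$$\rho=\max\{\,4+\delta(1+\sigma),\ \ 4+\sigma\delta(2/\sigma),\ \ 2+\sigma\omega\,\}.\tag{12}$$

*In particular, $O(n^{4.129}\bar w^{1+\varepsilon})$ expected bit operations suffice for every fixed $\varepsilon>0$.*

*Proof.* The final test guarantees $\widetilde X-X_0=\beta S^{-1}g$. This vector lies in $\operatorname{im}G$, so $\widetilde X$ is reflexive.

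If $G=0$, then $\widetilde X=\widehat X$. Otherwise the integer matrix $G$ has norm at least one, so each nonzero eigenvalue $\mu$ is at least $\kappa^{-2}$. Then

$$\Big|\frac\beta{1+\beta\mu}-\frac1\mu\Big|=\frac1{\mu(1+\beta\mu)}\le\frac\eta\mu,$$

and Lemma 3 gives the error bound.

By Lemmas 17 and 18, a pass succeeds with probability at least $1/2$. We bound its cost, using $\log R=O(m\bar w)$ and $m=O(n^{2-\sigma})$.

- Step (2) applies $G$ to $O(m)$ blocks with entries of $O(\bar w)$ bits. By the products in Lemma 5, this costs $O^*(n^{4+\delta(1+\sigma)}\bar w)$.
- The products $U^TZ$ and $Z[y_1,\dots,y_b]$ cost $O^*(n^{\omega(\sigma,\sigma,2)}\log R)=O^*(n^{4+\sigma\delta(2/\sigma)}\bar w)$.
- Step (3) costs $O^*(b^{\omega+1}\log R)=O^*(n^{2+\sigma\omega}\bar w)$ by Lemma 14.
- Each of the $Nb$ rational reconstructions costs $O^*(\log R)$ by the fast Euclidean algorithm [25], as does each update of a common denominator. The total is $O^*(n^4\bar w)$.
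- The number $\det Y$ and the entries of $\operatorname{adj}(Y)e_1$ have $O(b\log R)$ bits. Elimination modulo small primes and Chinese remaindering find them in $O^*(b^{\omega+1}\log R)$ bit operations.
- To multiply $\operatorname{adj}(Y)e_1$ by $W$, split it into $O(b)$ vectors of base-$R$ digits. This gives a product of the same shape as in the second item.
- The vector $x$ has numerators and a common denominator with $O(N)$ base-$\beta$ digits. Splitting into digits reduces the test $Sx=g$ to $O(m)$ block products, as in the first item.

This proves (12). For $\sigma=0.946$, Lemma 4 bounds its three terms by

$$4+\frac1{4(1+\sigma)}<4.1285,\qquad4+\frac{\sigma^2}8<4.112,\qquad2+\frac94\sigma=4.1285.\qquad∎$$

*Remark 20.* Suppose only that $\omega>2$. Lemma 4(i) then gives $\delta(k)<\delta(1)=\omega-2$ for every $k>1$. Taking $\sigma=1/2$ and $\tau=0$ shows that all exponents in (5) and (12) are smaller than $2+\omega$. So the improvement survives any future progress on matrix multiplication short of $\omega=2$.

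## 6. Examples

The two examples below compare the bounds analytically.

*Example 21.* Take $P=Q=I$ and the equation $AXB=F$, where

$$A=\operatorname{diag}(2,\dots,2^n),\qquad B=\operatorname{diag}(3,\dots,3^n),$$

and every entry of $F$ is one. Start the iteration of [7] at zero. Its residual after $k$ steps is $\psi(LL^*)F$ for a polynomial $\psi$ with $\deg\psi\le k$ and $\psi(0)=1$. For termination, $\psi$ must vanish at the $n^2$ distinct numbers $4^i9^j$. The quadratic step count in [7] is therefore sharp in order, and a finer analysis of that iteration cannot lower it.

*Example 22.* Let the number of terms grow as $u+v=\lceil n^{1/4}\rceil$. Using $\omega\le9/4$, both elimination and the iteration of [7], evaluated term by term, have cost exponent $4.5$. In (5), take $\tau=1/4$ and $\sigma=1.82$. Lemma 4 gives $\omega(2.82,1.25,1)<4.092$, so the two exponents are at most $4.272$ and $4.275$. Problems 1 and 2 are thus solved exactly in $O(n^{4.28})$ expected operations.

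## 7. Conclusions

For a fixed number of terms, the nearest generalized $(P,Q)$-reflexive least squares solution of (1) can be computed exactly in $O(n^{4.094})$ expected arithmetic operations, whether or not the equation is consistent. For rational data with a given condition bound, it can be approximated in $O(n^{4.129}\bar w^{1+\varepsilon})$ expected bit operations. Both bounds improve on the exponent $4.25$ of single-vector iteration.

The algorithms use randomness and more memory than the iteration of [7], and they give no gain with classical matrix multiplication. We leave open whether $n^{4+o(1)}$ operations suffice.
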